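# Negative dynamic programming with non-additive certainty equivalents: when does Strauch's theorem hold?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study recursive stochastic programs whose aggregator is nonpositive, Borel, and monotone and continuous in future utility. No discounting, lower bound, concavity or compactness of the choice sets is assumed. The certainty equivalent depends measurably on the current shock and satisfies continuity conditions of the Choquet-capacity type. It need not be concave or generated by priors. We prove that the central conclusions of Strauch's theorem (a measurable value solving the Bellman equation, and Borel plans that are almost surely $\varepsilon$-optimal) hold in all such programs if and only if, at each shock, every family of disjoint non-null events is countable. This condition is strictly weaker than domination by a probability. If it fails for a shock-independent certainty equivalent, then even the measurability of all value functions is unprovable in ZFC.

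**Keywords:** Negative Dynamic Programming; Recursive Utility; Certainty Equivalent; Capacities; Countable Chain Condition.

**JEL Classification:** C61, C65, D81

## 1 Introduction

The theory of undiscounted programs with nonpositive returns goes back to Strauch [20]. For expected additive utility and merely Borel data, he proved that the value is universally measurable, that it solves the Bellman equation, and that for each initial distribution some Borel plan is almost surely $\varepsilon$-optimal. Later work [4], [2] obtained $\varepsilon$-optimality at every state by enlarging the class of plans. None of these results needs continuity or compactness.

Much less is known for recursive preferences. The abstract theory of Bertsekas [1] sets measurability aside, while the economic literature mostly relies on continuity and compactness (see [17] and [5]). Analytic sets have been used for particular preferences by Epstein and Wang [11], and by Jaśkiewicz and Nowak [12], who treat bounded CES models. For minimax problems, Yu [22] and Carassus and Ferhoune [6] resort to determinacy axioms beyond ZFC.

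Montrucchio and Privileggi [15] set out to carry Strauch's theory over to general aggregators and certainty equivalents. Their stochastic results assume semicontinuity, quadratic bounds and discounting. They impose no measurability on plans, and they point out the difficulty of identifying the certainty equivalents for which total utility is recursive. This raises the question of which certainty equivalents support Strauch's theory in its original Borel generality.

We answer it for the class defined by M.1–5 below, which contains the usual power, entropic, smooth-ambiguity, variational and Choquet specifications. Call an event *null* if payoffs on it never affect the certainty equivalent. Theorem 1 shows that Strauch's conclusions hold in every program exactly when no current shock admits uncountably many disjoint non-null events. The condition is checked one shock at a time, and it does not entail the existence of a reference probability.

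Strauch's proof works with the probability that a plan induces on histories, and no such object exists here. We show instead that non-null events can be given countably many labels, measurably in the shock, so that disjoint events never share one. The labels provide substitutes for both product measures and Fubini's theorem. The construction is inspired by the theory of thin sets for capacities and $\sigma$-ideals ([8], [9], [14]), whose terminology we borrow. We also use a fixed point theorem of Moschovakis [16], as was done for gambling problems in [10].

Section 2 presents the model and settles recursivity and the Bellman equation for unrestricted plans. Section 3 analyzes null events. Section 4 proves the characterization and then examines universally measurable plans. The Appendix states the tools from descriptive set theory.

## 2 Preliminaries

The endogenous state lies in a standard Borel space $X$ and the shock in a compact metric space $Z$. Unbounded shocks are accommodated by compactifying $Z$ and letting the certainty equivalent ignore the added points. Write $S=X\times Z$ and $\overline{\mathbb R}_-=[-\infty,0]$. A *program* consists of $X$, a feasibility correspondence $D:S\rightrightarrows X$ and an aggregator $W$, subject to two hypotheses.

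**W. 1** *The graph of $D$ is Borel, and $D$ has a Borel selection $d$.*

**W. 2** *$W(x,y,z,\zeta)\in\overline{\mathbb R}_-$ is defined for $y\in D(x,z)$ and $\zeta\in\overline{\mathbb R}_-$. It is jointly Borel, and nondecreasing and continuous in $\zeta$.*

As in [15], the certainty equivalent $\mathbf M_z(f)\in\overline{\mathbb R}_-$ is defined for every current shock $z$ and every function $f:Z\to\overline{\mathbb R}_-$.

**M. 1** *$\mathbf M_z$ is monotone, and $\mathbf M_z(k)=k$ for every constant $k$.*

A history of length $t$ is a point $h=(x_0,z_0,z_1,\dots,z_t)$ of $H_t=S\times Z^t$. A *plan* $\pi$ is a sequence of arbitrary maps $\pi_t:H_t\to X$ such that $x_{t+1}=\pi_t(h)\in D(x_t,z_t)$. It is Borel, or universally measurable, if every $\pi_t$ is. Its partial returns are $U_0^\pi=0$ and

$$U^\pi_{n+1}(h)=W\big(x_t,x_{t+1},z_t,\mathbf M_{z_t}(U^\pi_n(h,\cdot))\big).\tag{1}$$

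They decrease to a limit $U^\pi_\infty$. For $s\in S$, set

$$v(s)=\sup_\pi U_\infty^\pi(s),\qquad v_B(s)=\sup_{\pi\text{ Borel}}U_\infty^\pi(s).$$

For this class of programs, the recursivity question of [15] has a short answer.

**M. 2** *If $f_n\downarrow f$, then $\mathbf M_z(f_n)\downarrow\mathbf M_z(f)$.*

**Proposition 1** *Under M.1, Koopmans' equation*

$$U^\pi_\infty(h)=W\big(x_t,x_{t+1},z_t,\mathbf M_{z_t}(U^\pi_\infty(h,\cdot))\big)\tag{2}$$

*holds for all programs and plans if and only if M.2 holds.*

**Proof.** Under M.2, pass to the limit in (1). Conversely, let $f_n\downarrow f$, with $f_0=0$. Take $X=D(x,z)=\overline{\mathbb R}_-$ and $W=y+\zeta$. Let $\pi_0=0$ and $\pi_n=f_n(z_1)-f_{n-1}(z_1)$, read as $0$ when $f_{n-1}(z_1)=-\infty$. Then $U_n^\pi(s,\cdot)=f_n$ and $U^\pi_{n+1}(s)=\mathbf M_{z_0}(f_n)$, so (2) yields M.2. ■

Three more assumptions complete the list.

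**M. 3** *If $f_n\uparrow f$ and the $f_n$ are bounded and lower semicontinuous, then $\mathbf M_z(f_n)\uparrow\mathbf M_z(f)$.*

**M. 4** *$\mathbf M_z(f-\delta)\uparrow\mathbf M_z(f)$ as the constant $\delta$ decreases to $0$.*

**M. 5** *$z\mapsto\mathbf M_z(\varphi)$ is Borel for every continuous $\varphi:Z\to\mathbb R_-$.*

We call $\mathbf M$ *regular* if it satisfies M.1–5, and assume this from now on.

**Remark 1** An operator satisfying M.1–5 on Borel functions has a regular extension, namely

$$\mathbf M_z(f)=\sup\{\mathbf M_z(g):g\le f,\ g\text{ Borel}\}.\tag{3}$$

Only M.2 needs comment. The supremum in (3) is attained by the pointwise supremum of a maximizing sequence. If $f_n\downarrow f$ and $g_n$ attains it for $f_n$, then $g=\limsup g_n\le f$ and $\mathbf M_z(g)\ge\lim\mathbf M_z(f_n)$. Except in Theorem 3(ii), any regular extension may be used.

**Example 1** Let $\phi(r)$ be $-e^{-ar}$ or $-|r|^a$, with $a>0$, and let $Q,\Pi$ be Borel kernels. Below, $\mu$ ranges over the probabilities on $Z$. The following operators are regular:

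- the Kreps–Porteus operator $\phi^{-1}\big(\int\phi(f)\,dQ(z,\cdot)\big)$;
- the smooth-ambiguity operator $\phi^{-1}\big(\int\phi(\int f\,d\mu)\,\Pi(z,d\mu)\big)$;
- the variational operator $\inf_\mu\{\int f\,d\mu+\kappa(z,\mu):\kappa(z,\mu)<\infty\}$, where $\kappa$ is Borel, weakly lower semicontinuous in $\mu$, and $\min_\mu\kappa(z,\mu)=0$;
- the Choquet operator $-\int_0^\infty\nu_z(f<-r)\,dr$, where the $\nu_z$ are normalized capacities and $\nu_z(K)$ is Borel in $z$ for compact $K$.

M.2–4 follow from monotone convergence, together with weak compactness in the variational case.

The Bellman operator is

$$(\mathbf Bw)(x,z)=\sup_{y\in D(x,z)}W\big(x,y,z,\mathbf M_z(w(y,\cdot))\big).$$

Since $W$ need not be Lipschitz, our plans keep track of a tolerance. Let $\Delta$ be either $\{1,\frac12,\frac13,\dots\}$ or $\{0\}$. A *rule* is a map $\sigma:S\times\Delta\to X\times\Delta$, written $\sigma(x,z,\delta)=(y,\delta')$, with $y\in D(x,z)$. Given $\delta_0$, it generates a plan through $(x_{t+1},\delta_{t+1})=\sigma(x_t,z_t,\delta_t)$. For $\Delta=\{0\}$ a rule is a stationary policy. The rule *conserves* $w$ at $(x,z,\delta)$ if

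$$W\big(x,y,z,\mathbf M_z(w(y,\cdot)-\delta')\big)\ge w(x,z)-\delta.\tag{4}$$

The next result is a variant of the abstract theory in [1].

**Proposition 2** *The value satisfies $v=\mathbf Bv$. Moreover, $w\le v$ for every $w:S\to\overline{\mathbb R}_-$ such that $w\le\mathbf Bw$.*

**Proof.** The continuation of a plan is a plan, so (2) gives $v\le\mathbf Bv$. Let $w\le\mathbf Bw$. By W.2 and M.4, some rule with positive tolerances conserves $w$ everywhere. By induction on $n$, the plan it generates satisfies $U^\pi_n(h)\ge w(x_t,z_t)-\delta_t$ at every history. Hence $v\ge w-\delta_0$ for every $\delta_0\in\Delta$, and so $v\ge w$. Taking $w=\mathbf Bv$ gives $v\geq \mathbf Bv$. ■

## 3 Thin certainty equivalents

**Definition 1** *A Borel set $N\subseteq Z$ is $z$-null if $\mathbf M_z(f)=\mathbf M_z(g)$ for all Borel $f,g$ that agree outside $N$. Subsets of such sets are also called $z$-null. The operator $\mathbf M_z$ is* thin *if every family of pairwise disjoint non-null Borel sets is countable, and $\mathbf M$ is thin if every $\mathbf M_z$ is.*

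We first describe null events by countably many capacities. Fix a countable dense set $\Phi$ of continuous functions $Z\to\mathbb R_-$, closed under finite maxima and subtraction of positive rationals. Each bounded lower semicontinuous $l\le0$ is an increasing limit of members of $\Phi$. Thus

$$\mathbf M_z(l)=\sup\{\mathbf M_z(\psi):\psi\in\Phi,\ \psi\le l\}.\tag{5}$$

For $j=(\varphi,b)\in\Phi\times\mathbb N$, define

$$\gamma_{z,j}(A)=\mathbf M_z(\varphi)-\mathbf M_z(\varphi-b1_A).$$

By M.1–3 this is a capacity on $Z$ (see Appendix A.2). By (5) and M.5, $\gamma_{z,j}(K)$ is jointly Borel in $z$ and the compact set $K$.

**Lemma 1** *A Borel set $N$ is $z$-null if and only if $\gamma_{z,j}(N)=0$ for all $j$. Consequently, the $z$-null sets form a $\sigma$-ideal, and every non-null Borel set contains a non-null compact set.*

**Proof.** Necessity is clear. Suppose $N$ is not null. Taking maxima and minima, and truncating by M.2, we find an integer $b$ and Borel functions $-b\le g\le f\le0$, equal outside $N$, with $\mathbf M_z(g)<\mathbf M_z(f)$. Hence, for some $r$,

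$$\mathbf M_z(f-b1_N)<r<\mathbf M_z(f).$$

For $G\subseteq Z\times[0,b]$ put $l_G(z')=-\sup\{u:(z',u)\in G\}$, where $\sup\emptyset=0$. By M.1–3, the map $G\sqcup A\mapsto-\mathbf M_z(l_G-b1_A)$ is a capacity on the disjoint union $(Z\times[0,b])\sqcup Z$. Apply Choquet's theorem to $\{(z',u):u\le-f(z')\}\sqcup N$. It gives a bounded lower semicontinuous $l\ge f$ and a compact $K\subseteq N$ with $\mathbf M_z(l-b1_K)<r$.

Since $\mathbf M_z(l)>r$, (5) provides $\varphi\in\Phi$ with $\varphi\le l$ and $\mathbf M_z(\varphi)>r$. Also $\mathbf M_z(\varphi-b1_N)<r$, so $\gamma_{z,(\varphi,b)}(N)>0$.

Finite unions of null sets are null by definition. Countable unions are then null by continuity of the capacities. The last assertion follows from Choquet's theorem. ■

If $\mathbf M_z$ is thin, an upper semianalytic $f$ is Borel outside a Borel null set (Appendix A.1). Assigning the values $-\infty$ and $0$ on such a set, and using monotonicity, we obtain for an *arbitrary* function $g$:

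$$g\ge f\text{ outside a }z\text{-null set}\ \Longrightarrow\ \mathbf M_z(g)\ge\mathbf M_z(f).\tag{6}$$

The same holds with both inequalities reversed.

We now construct the labels. Let $\mathcal O$ be a countable family of compact sets that contains $Z$, is closed under finite unions and intersections, and contains a neighborhood base of every compact set. Fix $z$, $j$ and a rational $q>0$, and call $O\in\mathcal O$ *heavy* if $\gamma_{z,j}(O)>q$.

A *splitting of $O$ of depth $n$* is a family $(O_e)$ of heavy sets, indexed by the binary words of length at most $n$, such that $O_\emptyset=O$ and $O_{e0},O_{e1}$ are disjoint subsets of $O_e$. Ordered by extension, the splittings of $O$ form a countable tree. If all these trees are well founded, let $\rho(O)$ be the ordinal rank of the root.

Suppose $P,P'$ are disjoint heavy subsets of $O$. The tree above the splitting $(O;P,P')$ is the level-by-level product of the trees of $P$ and $P'$. Its rank is the smaller of their ranks, so

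$$\rho(O)>\min\{\rho(P),\rho(P')\}.\tag{7}$$

**Definition 2** *When the trees are well founded, an analytic set $A\subseteq Z$ has the* label *$\ell=(j,q,O)$ at $z$ if $\gamma_{z,j}(A\cap O)>q$, while $\gamma_{z,j}(A\cap P)\le q$ for every heavy $P$ with $\rho(P)<\rho(O)$.*

There are countably many labels. Write $\mathcal C=\{0,1\}^{\mathbb N}$.

**Proposition 3** *If $\mathbf M_z$ is thin, then all the trees are well founded and:*

i) *every non-null Borel set has a label;*

ii) *a set with label $\ell$ contains a compact set with label $\ell$, which can be chosen disjoint from any given null set;*

iii) *disjoint analytic sets have no label in common.*

*If $\mathbf M_z$ is not thin, there are $(\varphi,b)\in\Phi\times\mathbb N$, $q>0$, a compact $K\subseteq Z$ and a continuous $\lambda:K\to\mathcal C$ whose fibers $K_a=\lambda^{-1}(a)$ satisfy*

$$\mathbf M_z(\varphi-b1_{K_a})\le\mathbf M_z(\varphi)-q\qquad\text{for all }a\in\mathcal C.\tag{8}$$

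**Proof.** Suppose some tree has an infinite branch $(O_e)$. The compact sets $K_a=\bigcap_nO_{a|n}$ are pairwise disjoint and satisfy $\gamma_{z,j}(K_a)\ge q$. Their union $K=\bigcap_n\bigcup_{|e|=n}O_e$ is compact, and the map sending $K_a$ to $a$ is continuous. Thus (8) holds and $\mathbf M_z$ is not thin.

Suppose instead that all the trees are well founded. We prove (i)–(iii). Since (i) and (iii) imply thinness, this establishes both assertions.

(i) By Lemma 1, choose $j,q$ with $\gamma_{z,j}(A)>q$. Among the sets $O$ with $\gamma_{z,j}(A\cap O)>q$, take one of least rank.

(ii) If $A$ has label $\ell$, so does every analytic $A'\subseteq A$ with $\gamma_{z,j}(A'\cap O)>q$. Choquet's theorem gives a compact subset of $A\cap O$ of this kind. Deleting a Borel null set leaves its capacity unchanged, and Choquet's theorem applies again.

(iii) Suppose that disjoint $A,A'$ have label $(j,q,O)$. Choose compact sets $L\subseteq A\cap O$ and $L'\subseteq A'\cap O$ of capacity greater than $q$. They lie in disjoint members $P,P'$ of $\mathcal O$ contained in $O$, and these are heavy. By (7) we may assume $\rho(P)<\rho(O)$. But $\gamma_{z,j}(A\cap P)\ge\gamma_{z,j}(L)>q$, contrary to Definition 2. ■

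In the next statements $\Omega$ is any Polish space of parameters, and $A_\omega$ denotes a section of $A\subseteq\Omega\times Z$.

**Lemma 2** *Let $\mathbf M$ be thin and let $A\subseteq\Omega\times Z$ be analytic. For each label $\ell$, the set*

$$G_\ell(A)=\{(\omega,z):A_\omega\text{ contains a compact set with label }\ell\text{ at }z\}$$

*is analytic.*

**Proof.** The trees depend on $z$ in a Borel way and are all well founded. By the boundedness theorem, their ranks are Borel functions of $z$ with values in a fixed countable ordinal. Hence "$K$ has label $\ell$ at $z$" is a Borel condition on $z$ and the compact set $K$.

By Choquet's theorem, $(\omega,z)\in G_\ell(A)$ if and only if some compact $K$ has label $\ell=(j,q,O)$ at $z$ and satisfies $\gamma_{z,j}(K\cap O\cap A_\omega)>q$. This inequality is an analytic condition on $(\omega,K,z)$ by Proposition 6 in Appendix A.2. ■

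The first use of labels is to replace the probability on histories. Given a probability $p$ on $S$, let $\mathcal J_0$ be the $\sigma$-ideal of $p$-null Borel sets. Let $\mathcal J_{t+1}$ consist of the Borel sets $B\subseteq H_t\times Z$ such that $B_h$ is $z_t$-null for $\mathcal J_t$-almost every $h$, that is, for all $h$ outside some member of $\mathcal J_t$. A $\sigma$-ideal is *ccc* if every disjoint family of Borel sets not belonging to it is countable.

**Lemma 3** *If $\mathbf M$ is thin, every $\mathcal J_t$ is a ccc $\sigma$-ideal.*

**Proof.** By Lemma 1 each $\mathcal J_t$ is a $\sigma$-ideal, and $\mathcal J_0$ is ccc. Suppose $\mathcal J_t$ is ccc, and let $(B^i)$ be an uncountable disjoint family of Borel sets not in $\mathcal J_{t+1}$. Put

$$G^i_\ell=\{h\in H_t:(h,z_t)\in G_\ell(B^i)\}.$$

These sets are analytic. By Proposition 3, their union over $\ell$ contains every $h$ for which $B^i_h$ is not $z_t$-null. So for each $i$ some $G^i_\ell$ is contained in no member of $\mathcal J_t$. By Appendix A.1, it contains a Borel set not in $\mathcal J_t$.

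One label $\ell$ serves for uncountably many $i$. For fixed $\ell$ the sets $G^i_\ell$ are disjoint, by Proposition 3(iii). This contradicts the hypothesis on $\mathcal J_t$. ■

The second use of labels concerns measurability in parameters. Let $E_\ell$ be the analytic set of shocks at which some compact set has label $\ell$. Call a Borel set $T\subseteq Z$ *tame* if $T\cap E_\ell$ is Borel for every $\ell$. Borel subsets of tame sets are tame.

**Proposition 4** *Let $\mathbf M$ be thin and $T$ tame.*

i) *If $A\subseteq\Omega\times Z$ is analytic (respectively Borel), so is $\{(\omega,z)\in\Omega\times T:Z\setminus A_\omega\text{ is }z\text{-null}\}$.*

ii) *If $f:\Omega\times Z\to\overline{\mathbb R}_-$ is upper semianalytic, so is $(\omega,z)\mapsto\mathbf M_z(f(\omega,\cdot))$ on $\Omega\times T$.*

**Proof.** (i) We claim that $Z\setminus A_\omega$ is $z$-null if and only if

$$\text{for every }\ell,\qquad z\notin E_\ell\quad\text{or}\quad(\omega,z)\in G_\ell(A).\tag{9}$$

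Necessity is Proposition 3(ii). If $Z\setminus A_\omega$ is not null, it contains a non-null Borel set, by Appendix A.1. It therefore contains a compact set with some label $\ell$. Then $z\in E_\ell$, and $(\omega,z)\notin G_\ell(A)$ by Proposition 3(iii). This proves the claim.

On $\Omega\times T$, condition (9) is analytic. If $A$ is Borel, its negation is analytic too, by Lemma 1 and Proposition 6. Suslin's theorem then applies.

(ii) Let $(b_n)$ list each positive rational infinitely often. For a sequence $\mathbf K=(K_n)$ of compact sets, possibly empty, put $g_{\mathbf K}=-\sup_nb_n1_{K_n}$. By M.2 and (5),

$$\mathbf M_z(g_{\mathbf K})=\inf_n\ \sup\{\mathbf M_z(\psi):\psi\in\Phi,\ \psi\le-b_i\text{ on }K_i\text{ for }i\le n\},$$

which is Borel in $(z,\mathbf K)$.

Up to a $z$-null set, every Borel set is a countable union of compact subsets: take a maximal disjoint family of non-null ones. Applying this to rational level sets, we see that every Borel function, and hence every upper semianalytic one, equals some $g_{\mathbf K}$ outside a $z$-null set.

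By (6), therefore, $\mathbf M_z(f(\omega,\cdot))>r$ if and only if there is $\mathbf K$ such that

$$\mathbf M_z(g_{\mathbf K})>r\quad\text{and}\quad g_{\mathbf K}\le f(\omega,\cdot)\text{ outside a }z\text{-null set}.$$

The set $\{(\omega,\mathbf K,z'):g_{\mathbf K}(z')\le f(\omega,z')\}$ is analytic. By (i), the displayed condition is analytic, and so is its projection. ■

A probability $\mu$ *dominates* $\mathbf M_z$ if every $\mu$-null set is $z$-null. Domination clearly implies thinness. The two notions agree for quasiconcave operators, which express uncertainty aversion [7], but they differ in general.

**Proposition 5** *If $\mathbf M_z$ is thin and quasiconcave on bounded Borel functions, it is dominated. There is a thin regular operator that is not dominated.*

**Proof.** Let $K$ be compact and non-null, and choose $\varphi,b,r$ with $\mathbf M_z(\varphi-b1_K)<r<\mathbf M_z(\varphi)$. Let $\mathcal A$ consist of the functions $\psi\in C(K)$ that majorize on $K$ some bounded Borel $g\le\varphi$ with $\mathbf M_z(g)\ge r$. The set $\mathcal A$ is convex and upward closed. It contains $0$ and omits the constant $k=\min\varphi-b$. Separation yields a probability $\mu$ on $K$ with $\int\psi\,d\mu\ge k$ on $\mathcal A$.

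If $N$ is compact and null, (5) gives for each $n$ a continuous $\psi\le\varphi-n1_N$ with $\mathbf M_z(\psi)>r$. Thus $k\le-n\mu(N)$, so $\mu(N)=0$. By inner regularity, $\mu$ vanishes on all null sets.

We conclude by the usual exhaustion argument. Remove from $K$ a maximal disjoint family of non-null Borel sets of $\mu$-measure zero. The family is countable, so what remains is a non-null Borel set on which $\mu$ dominates. A maximal disjoint family of non-null Borel sets, each with a probability that dominates on it, is countable and covers $Z$ up to a null set. A mixture of these probabilities dominates $\mathbf M_z$.

For the second assertion we use Talagrand's solution of Maharam's problem [21]. It provides a normalized, monotone, subadditive set function $\nu$ on the Borel sets of $\mathcal C$, continuous along monotone sequences, such that no probability $\mu$ satisfies $\mu(N)=0\Rightarrow\nu(N)=0$. Its Choquet operator, extended by (3), is regular, and its null events are those of $\nu$. For disjoint sets $B_n$ we have $\nu(B_n)\le\nu(\bigcup_{k\ge n}B_k)\to0$, so the operator is thin. ■

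**Example 2** The smooth-ambiguity operator is dominated by the barycenter of $\Pi(z,\cdot)$. It is thus thin even if its priors are mutually singular. The contamination operator $(1-\eta)\int f\,d\mu+\eta\inf f$ on $Z=[0,1]$ is not thin for any $\eta\in(0,1]$, since no singleton is null.

## 4 Stochastic programming

Call a Borel set $T\subseteq Z$ *absorbing* if $Z\setminus T$ is $z$-null for every $z\in T$.

**Lemma 4** *Let $\mathbf M$ be thin, and let $T$ be an absorbing set for which the conclusion of Proposition 4(ii) holds. Then $v$ agrees on $X\times T$ with an upper semianalytic function $\bar v$. Moreover, some almost Borel rule (see Appendix A.1) with positive tolerances conserves $v$ on $X\times T\times\Delta$. If an optimal plan exists from every state, there is also such a rule with $\Delta=\{0\}$.*

**Proof.** Let $\mathbf Aw$ equal $\mathbf Bw$ on $X\times T$ and $0$ elsewhere. Composition with $W$ preserves upper semianalyticity, because $W(x,y,z,m)>r$ if and only if $W(x,y,z,\zeta)>r$ for some $\zeta\le m$. So does the supremum over $y\in D(x,z)$. Hence Proposition 7 in Appendix A.3 applies, and the greatest solution $\bar v$ of $w\le\mathbf Aw$ is upper semianalytic. Since $v\le\mathbf Av$, we have $v\le\bar v$.

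Let $\underline v$ equal $\bar v$ on $X\times T$ and $-\infty$ elsewhere. As $T$ is absorbing, (6) gives $\mathbf B\underline v=\mathbf B\bar v$ on $X\times T$. Thus $\underline v\le\mathbf B\underline v$, and Proposition 2 yields $\underline v\le v$. Therefore $v=\bar v$ on $X\times T$.

For $z\in T$, (6) allows us to replace $v$ by $\bar v$ inside $\mathbf M_z$. Consequently, the conditions

$$s=(x,z)\in X\times T,\qquad y\in D(s),\qquad W\big(x,y,z,\mathbf M_z(v(y,\cdot)-\delta')\big)\ge r$$

define an analytic set of points $(s,r,y,\delta')\in S\times\overline{\mathbb R}_-\times X\times\Delta$. Let $\tau(s,r)=(y,\delta')$ be a Jankov–von Neumann selection from it.

With positive tolerances, the domain of $\tau$ contains $(s,\bar v(s)-\delta)$ for all $s\in X\times T$ and $\delta\in\Delta$, by Proposition 2, W.2 and M.4. With $\Delta=\{0\}$, the same follows by applying (2) to an optimal plan. Set $\sigma(s,\delta)=\tau(s,\bar v(s)-\delta)$ for $s\in X\times T$, and $\sigma(s,\delta)=(d(s),\delta)$ otherwise. This rule is conserving on $X\times T\times\Delta$, and it is almost Borel by composition. ■

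We are ready for the main result.

**Theorem 1** *For a regular certainty equivalent $\mathbf M$, the following are equivalent:*

i) *$\mathbf M$ is thin;*

ii) *in every program, $v$ is universally measurable, and for each probability $p$ on $S$ and each $\varepsilon>0$ some Borel plan satisfies $U^\pi_\infty\ge v-\varepsilon$ $p$-almost surely;*

iii) *in every program, $v_B=v$;*

iv) *in every program, $v_B=\mathbf Bv_B$.*

*Under these conditions, if an optimal plan exists from every state, then for each $p$ some Borel stationary policy is optimal $p$-almost surely. If $\mathbf M$ is not thin, then (ii)–(iv) already fail for an aggregator $u(x,y,z)+\beta\zeta$ with $u$ bounded and any $\beta\in(0,1]$.*

**Proof.** (i) ⇒ (ii). Fix $p$ and the ideals $\mathcal J_t$ of Lemma 3.

*Step 1: a tame absorbing set.* Let $\mathcal L$ be the family of Borel sets $B\subseteq Z$ such that, for every $t$, we have $z_t\notin B$ $\mathcal J_t$-almost everywhere. It is a ccc $\sigma$-ideal. The countably many sets $E_\ell$ are analytic, so by Appendix A.1 there is a tame $T^0$ with $Z\setminus T^0\in\mathcal L$. Define

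$$T^{k+1}=\{z\in T^k:Z\setminus T^k\text{ is }z\text{-null}\}.$$

These sets are Borel by Proposition 4(i). If $Z\setminus T^k\in\mathcal L$, the definition of $\mathcal J_{t+1}$ shows that $Z\setminus T^k$ is $z_t$-null $\mathcal J_t$-almost everywhere, for every $t$. Hence $Z\setminus T^{k+1}\in\mathcal L$.

The set $T=\bigcap_kT^k$ is therefore tame and absorbing, and $Z\setminus T\in\mathcal L$. In particular $p(X\times T)=1$. By Lemma 4, $v$ is measurable for the completion of $p$. As $p$ is arbitrary, $v$ is universally measurable.

*Step 2: a Borel rule.* Take the rule $\sigma$ of Lemma 4 and an initial tolerance $\delta_0\le\varepsilon$. The triples $\xi_t=(x_t,z_t,\delta_t)$ that it generates are almost Borel functions on $H_t$. The Borel subsets of $S\times\Delta$ that every $\xi_t$ avoids almost everywhere thus form a ccc $\sigma$-ideal. So $\sigma$ is Borel outside some member $N$ of this ideal.

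Let $\hat\sigma=\sigma$ outside $N$, and $\hat\sigma(s,\delta)=(d(s),\delta)$ on $N$. This Borel rule generates a Borel plan $\pi$. By induction on $t$, the two rules generate the same triples and make the same choices $\mathcal J_t$-almost everywhere. Hence, along $\pi$, at almost every history we have $z_t\in T$ and (4) holds with $w=v$.

*Step 3: verification.* We show by induction on $n$ that, for every $t$,

$$U_n^\pi(h)\ge v(x_t,z_t)-\delta_t\qquad\mathcal J_t\text{-almost everywhere}.\tag{10}$$

This is clear for $n=0$. Assume it for $n$ and apply it at date $t+1$. For $\mathcal J_t$-almost every $h$, outside a $z_t$-null set of next shocks,

$$U_n^\pi(h,\cdot)\ge v(x_{t+1},\cdot)-\delta_{t+1}=\bar v(x_{t+1},\cdot)-\delta_{t+1}.$$

Then (6), (1) and (4) give (10) for $n+1$. Taking $t=0$ and letting $n\to\infty$ proves (ii). The same argument with $\Delta=\{0\}$ proves the assertion on stationary policies.

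(ii) ⇒ (iii). Take $p$ to be a point mass.

(iii) ⇒ (iv). This is Proposition 2.

(iv) ⇒ (i). Suppose $\mathbf M_{z_0}$ is not thin, and take $\varphi,b,q,K,\lambda$ from Proposition 3. As in Blackwell's example [3], we use a Borel relation without a Borel selection. Here each Borel choice must fail on a whole fiber $K_a$.

Take coanalytic sets $V_0',V_1'\subseteq\mathcal C\times Z$ such that every pair of coanalytic subsets of $Z$ is their pair of sections at some $a$. By reduction, there are disjoint coanalytic sets $V_i\subseteq V'_i$ with the same union. Every partition of $Z$ into two Borel sets is then of the form $((V_0)_a,(V_1)_a)$. Write the complement of $V_i$ as the projection of a closed set $F_i\subseteq\mathcal C\times Z\times\mathbb N^{\mathbb N}$.

Let $X$ consist of two points $x^0,x^1$ and the set $Y=\{0,1\}\times\mathbb N^{\mathbb N}$. From $x^0$ the only move is to $x^1$. From $x^1$ any point of $Y$ may be chosen, after which the state stays fixed. Let $W=u+\beta\zeta$, where $u=0$ except that

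$$u(x^1,(i,w),z)=\begin{cases}\varphi(z)-b&\text{if }z\in K\text{ and }(\lambda(z),z,w)\notin F_i,\\ \varphi(z)&\text{otherwise.}\end{cases}$$

Since $V_0$ and $V_1$ are disjoint, at each $z$ some choice avoids the penalty. Therefore $v_B(x^1,\cdot)=\varphi$ and $(\mathbf Bv_B)(x^0,z_0)=\beta\mathbf M_{z_0}(\varphi)$.

Now let a Borel plan, started at $(x^0,z_0)$, choose $(i(z),w(z))$ after the next shock $z$. Pick $a$ such that $(V_k)_a=\{z:i(z)=k\}$ for $k=0,1$. For every $z\in K_a$ we have $(\lambda(z),z)\in V_{i(z)}$, so the penalty is incurred. By (8),

$$v_B(x^0,z_0)\le\beta\big(\mathbf M_{z_0}(\varphi)-q\big)<(\mathbf Bv_B)(x^0,z_0).$$

Thus (iv) fails in this program, and so do (iii) and (ii). ■

**Remark 2** Strauch's action-dependent transitions fit the model: write the next state as a Borel function of the previous state-action pair $x$ and a uniform shock $z$. His Markov plans are also recovered. Suppose $W$ is $L$-Lipschitz in $\zeta$ and $\mathbf M_z(f-\delta)\ge\mathbf M_z(f)-\delta$. Then one may prescribe $\delta'=\delta/m$ throughout the construction, for an integer $m>L$. The resulting plan depends only on the date and the current state.

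In two leading cases the exceptional set of initial states can be removed, as in [2]. Consider the following property of $\mathbf M$.

**(U)** *In every program, $v$ is universally measurable, and for each $\varepsilon>0$ some universally measurable plan satisfies $U_\infty^\pi\ge v-\varepsilon$ at every state.*

**Theorem 2** *Let $\mathbf M$ be regular. Suppose either that $\mathbf M$ is thin and independent of $z$, or that there is a Borel kernel $Q$ such that $Q(z,\cdot)$ dominates $\mathbf M_z$ for every $z$. Then (U) holds, and $v$ is upper semianalytic in every program.*

**Proof.** In the first case each $E_\ell$ is empty or equal to $Z$, so $Z$ is tame. In the second, the proof of Proposition 4(ii) works for $T=Z$ with $Q(z,\cdot)$-null sets in place of $z$-null sets. Indeed, $Q(z,\cdot)$ is inner regular, and $Q(z,A_\omega)=1$ is an analytic condition. In both cases Lemma 4 applies with $T=Z$. Its rule generates a universally measurable plan, which is $\delta_0$-optimal by the proof of Proposition 2. ■

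We do not know whether $v$ is upper semianalytic on all of $S$ for every thin operator. For operators that are not thin, one may ask whether universally measurable plans repair the failure in Theorem 1. The answer depends on the axioms of set theory.

**Theorem 3**

i) *Let $\mathbf M$ be regular, independent of $z$ and not thin. For every projective $P\subseteq[0,1]$ there is a program with $X\supseteq[0,1]$ and $v(x,z)=1_P(x)-1$ for $x\in[0,1]$. Hence the measurability of all values, and a fortiori (U), implies that $\omega_1$ is inaccessible in Gödel's universe $L$. It fails under the axiom of constructibility.*

ii) *If ZFC is consistent with the existence of an inaccessible cardinal, it is consistent with (U) holding for every regular $\mathbf M$ that satisfies (3).*

**Proof.** (i) For some $n$ and some Borel set $B$, with quantifiers ranging over $\mathcal C$,

$$x\in P\iff\forall a_1\exists e_1\cdots\forall a_n\exists e_n\ \ (x,a_1,e_1,\dots,a_n,e_n)\in B.$$

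Put $Y_k=[0,1]\times\mathcal C^{2k}$. Call $y\in Y_n$ *winning* if $y\in B$. For $k<n$, call $y\in Y_k$ winning if for every $a$ some $(y,a,e)$ is winning.

Take $\varphi,b,q,K,\lambda$ as in (8), and extend $\lambda$ by a constant outside $K$. Let $\theta$ be continuous and nondecreasing, equal to $-1$ up to $\mathbf M(\varphi)-q$ and to $0$ from $\mathbf M(\varphi)$ on. Let $X$ be the disjoint union of $[0,1],Y_0,\dots,Y_n$, with the following moves and aggregator.

- From $x\in[0,1]$ the state moves to its copy in $Y_0$, and $W=\theta(\zeta)$.
- From $y\in Y_k$ with $k<n$, any point $(y,\lambda(z),e)$ may be chosen, and $W=\varphi(z)+b1_K(z)\theta(\zeta)$.
- A state $y\in Y_n$ stays fixed, and $W=\varphi(z)-b(1-1_B(y))$.

Backward induction, using Proposition 2 and (8), shows that $v(y,\cdot)=\varphi$ if $y$ is winning, and that $v(y,\cdot)\le\varphi-b1_{K_a}$ for some $a$ otherwise. Indeed, in these two cases $\theta(\mathbf M(v(y,\cdot)))$ equals $0$ and $-1$ respectively, which gives the inductive step. Hence $v(x,z)=1_P(x)-1$. The remaining assertions follow from Shelah's theorem (Appendix A.4).

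(ii) Work in Solovay's model (Appendix A.4). By (5), Choquet's theorem, M.2 and (3), the operator $\mathbf M$ is determined by the Borel functions $z\mapsto\mathbf M_z(\varphi)$, $\varphi\in\Phi$. Thus the graph of $v$, and the relation given by $y\in D(x,z)$ and (4) with $w=v$ and positive tolerances, are definable from a real. By the proof of Proposition 2, it suffices to show that such relations, having nonempty sections, have universally measurable selections.

Using the continuum hypothesis, list the probabilities on the domain as $(p_\alpha)_{\alpha<\omega_1}$. For each $\alpha$ choose a Borel selection $\sigma_\alpha$ on a Borel set $B_\alpha$ with $p_\alpha(B_\alpha)=1$. These sets cover the domain, since the list includes all point masses. Put $\sigma=\sigma_\alpha$ on $B_\alpha\setminus\bigcup_{\alpha'<\alpha}B_{\alpha'}$. Then $\sigma$ is Borel on each $B_\alpha$, and hence universally measurable. ■

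## A Appendix

### A.1 Analytic sets and ccc ideals

A function $f$ is *upper semianalytic* if all the sets $\{f>r\}$ are analytic. The following facts are in Kechris [13].

- A set that is analytic and coanalytic is Borel (Suslin, 14.11).
- An analytic relation has a selection measurable for the $\sigma$-algebra generated by the analytic sets (Jankov–von Neumann, 18.1).
- For analytic $A$, the map $(\mu,\omega)\mapsto\mu(A_\omega)$ is upper semianalytic (29.26).
- The ranks in an analytic family of well-founded countable trees are bounded below $\omega_1$ (31.2). The trees of a given countable rank form a Borel set.
- The class of coanalytic sets has universal sets, coanalytic ranks and the reduction property (Sections 26, 34 and 35).

Let $\mathcal J$ be a ccc $\sigma$-ideal of Borel sets. Every set has a Borel hull modulo $\mathcal J$, obtained by deleting a maximal disjoint family of Borel subsets of its complement that are not in $\mathcal J$. By the Szpilrajn–Marczewski theorem [13, 29.13], every analytic set therefore lies between two Borel sets whose difference belongs to $\mathcal J$.

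Call a map between standard Borel spaces *almost Borel* if, for every ccc $\sigma$-ideal on its domain, it is Borel outside a member of that ideal. By the preceding paragraph, this covers all maps measurable for the $\sigma$-algebra generated by the analytic sets. Almost Borel maps are universally measurable.

Suppose countably many almost Borel maps have a common target, and each domain carries a ccc $\sigma$-ideal. The Borel sets that all the maps avoid almost everywhere form a ccc $\sigma$-ideal, since an uncountable disjoint family outside it would pull back to such a family for one of the maps. Applying this to a single map shows that compositions of almost Borel maps are almost Borel.

### A.2 Capacities

A *capacity* on a Polish space is a nonnegative monotone set function that is continuous along increasing sequences, and finite and outer regular on compact sets. For a finite set function on a compact space, outer regularity amounts to continuity along decreasing sequences of compact sets. Choquet's theorem [13, 30.13] states that the capacity of an analytic set is the supremum of the capacities of its compact subsets. The following consequence is standard (see [8]).

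**Proposition 6** *Let $\gamma_z$ be capacities on $Z$ such that $\gamma_z(K)$ is jointly Borel in $z$ and the compact set $K$. If $A\subseteq\Omega\times Z$ is analytic, so is $\{(\omega,z):\gamma_z(A_\omega)>q\}$.*

**Proof.** Write $A$ as the projection of a closed set $F\subseteq\Omega\times Z\times\mathbb N^{\mathbb N}$. The map $L\mapsto\gamma_z(\operatorname{proj}_ZL)$ is a capacity on $Z\times\mathbb N^{\mathbb N}$. So $\gamma_z(A_\omega)>q$ if and only if some compact $L\subseteq F_\omega$ has $\gamma_z(\operatorname{proj}_ZL)>q$. This condition on $(\omega,z,L)$ is Borel. ■

### A.3 Greatest fixed points

The next result is Moschovakis' theorem [16, 7C.8] written for functions. We reproduce his argument.

**Proposition 7** *Let $\mathbf A$ be a monotone operator on the functions $S\to\overline{\mathbb R}_-$. Suppose that, for every Polish $\Omega$ and every upper semianalytic $w$ on $\Omega\times S$, the function $(\omega,s)\mapsto(\mathbf Aw(\omega,\cdot))(s)$ is upper semianalytic. Then $w\le\mathbf Aw$ has a greatest solution, and it is upper semianalytic.*

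**Proof.** For $C\subseteq Y=S\times\overline{\mathbb R}_-$, put

$$w_C(s)=\sup\{r:(s,r)\notin C\},\qquad\Gamma(C)=\{(s,r):r>(\mathbf Aw_C)(s)\},$$

where now $\sup\emptyset=-\infty$. The operator $\Gamma$ is monotone and preserves coanalytic sets with parameters.

Let $V\subseteq\mathcal C\times\mathcal C\times Y$ be universal for the coanalytic subsets of $\mathcal C\times Y$, and let $E=\{(a,y):(a,a,y)\in V\}$. Take a coanalytic rank $\varrho$ on $E$, with $\varrho=\infty$ outside $E$, so that the relation $\varrho(e')<\varrho(e)$ is coanalytic. The set

$$\big\{(a,y):y\in\Gamma(\{y':\varrho(a,y')<\varrho(a,y)\})\big\}$$

is coanalytic, so it is the section of $V$ at some $a^*$. The coanalytic set $C^*=E_{a^*}$ then satisfies

$$y\in C^*\iff y\in\Gamma(\{y':\varrho(a^*,y')<\varrho(a^*,y)\}).$$

For $y\notin C^*$ the inner set equals $C^*$. Hence $\Gamma(C^*)\subseteq C^*$, which gives $w_{C^*}\le\mathbf Aw_{C^*}$.

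If $w\le\mathbf Aw$, the set $C=\{(s,r):r>w(s)\}$ satisfies $\Gamma(C)\subseteq C$. Induction on $\varrho$ gives $C^*\subseteq C$, so $w\le w_{C^*}$. Finally, $w_{C^*}$ is upper semianalytic because $C^*$ is coanalytic. ■

### A.4 Two theorems from set theory

Shelah [18] proved that if all projective sets are Lebesgue measurable, then $\omega_1$ is inaccessible in $L$.

Starting from an inaccessible cardinal, Solovay [19, Theorem 2] constructed a model of ZFC and the continuum hypothesis with the following property. Every relation on the reals that has nonempty sections and is definable from a countable sequence of ordinals has a Borel selection outside a Lebesgue null set. By the isomorphism theorem for measures, with atoms treated separately, the same holds for every probability on a standard Borel space.
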